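# How Many Branches Must Be Discovered? Tight Bounds for Maxima of Smooth Functions with Bounded Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods based on functional encoding record the smooth branches of an objective as they meet them, and can then evaluate those branches anywhere. We determine how many branches such a method must meet. The objective is a maximum of finitely many $L$-smooth, $G$-Lipschitz functions, at most $k\ge2$ of which are active at any point, and its initial gap is at most $\Delta\le G^2/L$. For small $\epsilon$ and in high dimension, every randomized method must discover $\Omega(kL\Delta/\epsilon^2)$ distinct branches to come within $\epsilon/L$ of an $\epsilon$-stationary point. This holds for any prescribed budget of evaluations of the branches already discovered. The bound is tight: a deterministic method that ignores branch codes uses $O(kL\Delta/\epsilon^2+k\log(2G/\epsilon))$ gradients, whatever the dimension and the total number of branches. Under an error bound with modulus $\mu\le L$, this method converges linearly, using $O(kL/\mu)$ gradients per halving of the gap after a logarithmic start-up cost. For $k\ge3$ and large $L/\mu$, the first halving can require $\Omega(kL/\mu)$ branches.

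## 1 Introduction

We consider the search for an approximately stationary point of

$$f(x)=\max_{\theta\in\Theta}f_\theta(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $\Theta$ is finite and the branch functions $f_\theta$ are smooth and possibly nonconvex. There may be very many branches, but only a few are active at any one point. An algorithm gains access to a branch by evaluating $f$ where that branch is active.

### 1.1 Motivation

Luo [1] proposed to store a code for each branch met during a run, so that the branch can later be evaluated at other points. Near a local minimizer $x^*$ where the objective has the form (1.1), one step of his enhanced method collects no more branches than the *multiplicity* at $x^*$, meaning the number of branches active there. The method converges linearly under two regularity conditions [1, Proposition 4.1 and Theorem 4.1]. In the experiments of [1, Section 5], the number of branches in use stays in a limited range while the number discovered keeps growing.

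These findings raise two questions. Can a better use of stored branches stop that growth? Does a bound $k$ on the multiplicity control the cost of a whole run?

We answer both for problem (1.1), in the parameter ranges of Theorems 3.1 and 4.1. Gradient descent on a smooth function takes on the order of $L\Delta/\epsilon^2$ steps. In high dimension, any method can be forced to discover on the order of $k$ new branches for each such step. Conversely, on the order of $k$ gradients per step suffice, up to one additive logarithmic term, and no codes are needed.

### 1.2 Review of related works

Han and Lewis [2] and Davis and Jiang [3] obtain local linear or nearly linear rates under regularity conditions at a minimizer. Zhang and Sra [4] prove global rates for piecewise-smooth functions, including $O(\epsilon^{-2})$ in the weakly convex case. Lin and Zhang [5] accelerate the convex case. The global worst-case bounds in this line of work depend on the total number of pieces. The analysis in [4] waits for two iterates to fall in the same piece, which a bound on the multiplicity does not force. The prox-linear method [6] needs $O(L\Delta/\epsilon^2)$ steps, but each step linearizes every branch.

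For smooth functions, $\Omega(L\Delta/\epsilon^2)$ queries are necessary [7]. For general weakly convex functions, $O(G^2L\Delta/\epsilon^4)$ queries suffice [8], and Li and Pan [9] recently proved a matching lower bound for randomized methods. Their construction links nonsmooth blocks into a chain, as does that of Kornowski [10] for Goldstein stationarity. We also use a chain of blocks, each a sign-guessing problem of the kind found in [11, 12]. Our construction has two further requirements. The multiplicity must be small everywhere, and the bound must count distinct branches, with no charge for reusing them.

Our algorithm combines the level method [13] with the method of inscribed ellipsoids [14], regularized in the spirit of [15]. Its analysis rests on Lemma 4.1, which turns a pointwise bound on the multiplicity into a bound on the number of thin directions of a level set.

**Table 1.** Dimension-free bounds for approximate stationarity.

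| Literature | Functions | Quantity counted | Bound |
|---|---|---|---|
| [7] | smooth | queries | $\Theta(L\Delta/\epsilon^2)$ |
| [8, 9] | weakly convex | queries | $\Theta(G^2L\Delta/\epsilon^4)$ |
| [4] | weakly convex, fixed total number of pieces | queries | $O(\epsilon^{-2})$ |
| **Corollary 4.1** | (1.1), multiplicity at most $k$, any number of branches | discovered branches, or queries | $\Theta(kL\Delta/\epsilon^2)$ |

## 2 Multiplicity and branch queries

Norms are Euclidean unless indicated, and $\mathbb B(x,r)$ is a closed ball. The active set is $\mathcal M(x)=\{\theta:f_\theta(x)=f(x)\}$. The Clarke subdifferential of (1.1) is $\partial f(x)=\operatorname{conv}\{\nabla f_\theta(x):\theta\in\mathcal M(x)\}$.

**Definition 2.1.** The class $\mathcal F(k,L,G)$ consists of the functions (1.1) that are bounded below and satisfy the following conditions:

1. Each $f_\theta:\mathbb R^n\to\mathbb R$ is $G$-Lipschitz and has an $L$-Lipschitz gradient.
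2. $|\mathcal M(x)|\le k$ for every $x$.

**Example 2.1.** The function $\max_{0\le i\le N}\{ix/N-i^2/(2N^2)\}$ on $\mathbb R$ has multiplicity at most two. For large $N$, arbitrarily many of its branches are nearly active at $x=1/2$. Thus condition 2 does not limit the number of nearly active branches.

**Definition 2.2.** A point $x'$ is *$\epsilon$-stationary* if $\operatorname{dist}(0,\partial f(x'))\le\epsilon$. A point within distance $\epsilon/L$ of such an $x'$ is *$\epsilon$-near-stationary*. The *error bound* with modulus $\mu\in(0,L]$ is the condition

$$\operatorname{dist}(0,\partial f(x))^2\ge2\mu\,(f(x)-\inf f)\quad\text{whenever }f(x)\le f(0). \tag{2.1}$$

**Definition 2.3 (queries).** An *evaluation* at $x$ returns $f(x)$ and the first code of $\mathcal M(x)$ in a fixed ordering of $\Theta$. That branch is then *discovered*. An *extraction* takes a discovered code $\theta$ and any point $x$, and returns $f_\theta(x)$ and all derivatives of $f_\theta$ that exist there. An algorithm chooses its queries and its output as measurable functions of earlier answers and a random seed.

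As in the algorithms of [1], only discovered branches can be extracted. The encodability condition of [1] gives access to all of $\mathcal M(x)$. Our lower bound covers that stronger evaluation too.

## 3 A lower bound on the number of discovered branches

The main result of this section is Theorem 3.1. We first construct the hard function and prove three lemmas about it.

The function has $T$ levels, and a scalar variable $t$ selects the at most two levels that can be active. To pass level $i$, an algorithm must locate a hidden target $v_i$. A *key* branch reveals that target. The key is covered by $2q$ *guard* branches, whose positions depend on $q$ hidden signs.

Fix integers $m\ge24$, $q\ge0$ and $b\ge1$, and put $T=20m$. The variables are

$$x=(t,u,w_1,\dots,w_T)\in\mathbb R\times\mathbb R^q\times(\mathbb R^b)^T.$$

Let $V$ be a maximal subset of $\mathbb B(0,4)\subset\mathbb R^b$ with pairwise distances at least $2$. Comparing volumes gives $|V|\ge2^b$. Choose targets $v_i\in V$, signs $s_{ij}\in\{\pm1\}$ and one offset $\omega_\theta\in[0,1/8]$ per branch, all independently and uniformly.

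Fix a $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1/4]$, equals $1$ on $[3/4,\infty)$ and has positive derivative in between. For $1\le i\le T$ put

$$\rho_i=\|w_i-v_i\|,\qquad p_i=1-\chi(\rho_i),\qquad e_i=\frac1{1+\rho_i^2}.$$

Put $p_i=1$ for $i\le0$ and $p_i=0$ for $i>T$. With $\psi(\tau)=\chi(\tau+1)-\chi(\tau)$, define $\bar p(t)=\sum_{i\in\mathbb Z}p_i\psi(t-i)$. Thus

$$\bar p(t)=(1-\alpha)p_{i-1}+\alpha p_i,\qquad\alpha=\chi(t-i+1),\qquad t\in[i-1,i]. \tag{3.1}$$

Define

$$A=105\int_0^t(1-2\bar p(\tau))\,d\tau-\sum_{i=2}^Tp_ie_{i-1}+\sum_{i=1}^T\int_0^{\|w_i\|}\chi(\tau-5)\,d\tau,$$

$$\pi_i=20\sqrt{1+(t-i+1/2)^2}.$$

For $1\le i\le T$, level $i$ consists of a key $f_i$ and guards $f_{i,j,\pm}$, $1\le j\le q$:

$$f_i=A-\pi_i+\Big[\tfrac12-\tfrac14p_{i-1}e_i+\omega_i\Big],\qquad f_{i,j,\pm}=A-\pi_i+\Big[\pm(\sqrt q\,u_j-s_{ij})+\omega_{i,j,\pm}\Big]. \tag{3.2}$$

Let $f$ be the maximum of these branches. The bracket of a key always lies in $[1/4,5/8]$.

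**Lemma 3.1.** *There is an absolute constant $C_1\ge2$ for which the following hold.*

1. *Each branch is $C^\infty$, is $C_1\sqrt{T+q}$-Lipschitz and has a $C_1$-Lipschitz gradient.*
2. *The guards $(i,j,+)$ and $(i,j,-)$ are never both active, and $|\mathcal M(x)|\le2q+2$. Only level $i$ is active if $|t-i+1/2|\le1/4$, and only level $T$ is active if $t\ge T$.*
3. *$f(0)\le0$. If $l\ge1$ and $p_i=0$ for all $i\ge l$, then $f(x)\ge-211l-30$. In particular, $\inf f\ge-250T$.*
4. *Almost surely, $f$ is piecewise-differentiable in the sense of [1, Definition 2.1].*

*Proof.* (1) The functions $p_i$, $e_i$ and the last integrals in $A$ have gradients and Hessians bounded independently of $b$. The coefficient of $p_l$ in the first term of $A$ is $-210\Psi_l(t)$, where

$$\Psi_l(t)=\int_0^t\psi(\tau-l)\,d\tau\in[0,1],\qquad1\le l\le T.$$

Hence the Hessian of a branch in $w$ is block tridiagonal with bounded blocks. Its second derivative in $t$ is bounded. The mixed derivatives in $t$ and $w_l$ are bounded and vanish for all but two indices $l$. The dependence on $u$ is affine, with slope at most $\sqrt q$. Every other block of the gradient is bounded.

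(2) The brackets of two opposite guards sum to at most $1/4$, so they cannot both reach the bracket of their key.

The largest bracket of each level lies between $\sqrt q\|u\|_\infty-1$ and $\sqrt q\|u\|_\infty+9/8$, where the norm is zero if $q=0$. Thus level $i$ is inactive if $\pi_i\ge\pi_{i'}+4$ for another level $i'$. Among any three centers $i-1/2$, two lie on the same side of $t$. Their values of $\pi_i$ differ by at least $20(\sqrt2-1)>4$. So at most two levels are active, each with at most $q+1$ branches.

The same estimate handles $t\ge T$. If $|t-i+1/2|\le1/4$, every other $\pi_{i'}$ exceeds $\pi_i$ by at least $5(5-\sqrt{17})>4$.

(3) At the origin, $A\le0$, $\pi_i\ge20$ and all brackets are at most $9/8$. Under the stated condition, $\bar p=1$ on $(-\infty,0]$ and $\bar p=0$ on $[l,\infty)$. Therefore $A\ge105|t|-211l$, while $f\ge A-\pi_1\ge A-20|t|-30$. The choice $l=T+1$ is always allowed.

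(4) Apply Sard's theorem to the differences within each subset of branches. For almost all offsets, the gradients of tied branches are affinely independent at every point. Each active branch is then the only active one just beyond that point in a suitable direction. Also, $f$ is differentiable only where a single branch is active. This gives conditions 3 and 5 of [1, Definition 2.1]. Conditions 1, 2 and 4 hold for every finite maximum of smooth functions. ∎

**Lemma 3.2.** *There is an absolute constant $c_0\in(0,1/2]$ such that every $c_0$-stationary point satisfies $\rho_T<3/4$ and $f(x)\le-40T$.*

*Proof.* Let $g$ be a convex combination of active gradients with $\|g\|\le c_0$. Let $\lambda_l$ be the weight of key $l$, and put $\beta_l=p_{l+1}+\lambda_lp_{l-1}/4$.

Suppose $\rho_l>0$, and differentiate the branches in the direction $(w_l-v_l)/\rho_l$ of block $l$. Every term has a nonnegative derivative. For the last term of $A$ this follows from $\|v_l\|\le4$. When $\rho_l\ge12$, the derivative of that term is at least $(\|w_l\|-4)/(\|w_l\|+4)\ge1/3$. Hence

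$$c_0\ge210\,\Psi_l(t)\chi'(\rho_l)+\beta_l\frac{2\rho_l}{(1+\rho_l^2)^2}+\frac13\mathbf 1\{\rho_l\ge12\}.$$

Put $\psi_0=\int_0^{\chi^{-1}(0.1)}\chi>0$. For a small enough absolute $c_0$, we obtain two implications for $1\le l\le T$:

$$\Psi_l(t)\ge\psi_0\ \Longrightarrow\ p_l\notin[0.3,0.7], \tag{3.3}$$

$$\beta_l\ge0.08\ \Longrightarrow\ p_l\ge0.3. \tag{3.4}$$

For (3.4), note that $p_l<0.3$ forces $\rho_l>1/4$.

Since $|\pi_i'|\le20$, the $t$-component of $g$ gives $105|1-2\bar p(t)|\le21$. Thus $\bar p(t)\in[0.4,0.6]$, and $t\in[i-1,i]$ for some $1\le i\le T+1$.

By (3.3), none of $p_0,\dots,p_{i-1}$ lies in $[0.3,0.7]$. In (3.1) we therefore have $\alpha\ge|\bar p(t)-p_{i-1}|\ge0.1$. It follows that $p_i\notin[0.3,0.7]$ as well, by (3.3) if $i\le T$ and by definition otherwise.

Now (3.4) shows that $p_l>0.7$ implies $p_{l-1}>0.7$ for $1\le l\le i$. Since $\bar p(t)\in[0.4,0.6]$, we conclude that

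$$p_0,\dots,p_{i-1}>0.7,\qquad p_i<0.3,\qquad0<\alpha<1.$$

By Lemma 3.1(2), only level $\min\{i,T\}$ is active. If its guards have total weight $\lambda$, the $u$-component of $g$ has $\ell_1$-norm $\lambda\sqrt q$, because opposite guards are not both active. Hence $\lambda\le\|g\|\le1/2$, and the key has weight at least $1/2$.

If $i\le T$, this gives $\beta_i\ge0.7/8>0.08$, contradicting (3.4). So $i=T+1$, and $\rho_l<3/4$ for all $l\le T$. The last term of $A$ then vanishes. Since key $T$ is active, $f(x)\le A\le105(1-0.4T)\le-40T$. ∎

Say that a point *hits* $i$ if $\rho_i<1$ there. We treat the output of an algorithm as one last query point.

**Lemma 3.3.** *Suppose an algorithm makes at most $Q$ queries and $2^b\ge40T(Q+1)(|\Theta|+1)$. With probability at least $9/10$, either its output hits no $l\ge m$, or it discovers at least $m(q+1)/4$ branches. This remains true if evaluations return all of $\mathcal M(x)$.*

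*Proof.* Fix the seed. Call the first hit of $i$ *earned* if, before that query, key $i$ has been discovered and, when $i\ge2$, index $i-1$ has been hit.

*Claim 1.* The probability that some first hit is unearned is at most $2T(Q+1)2^{-b}$.

*Proof of Claim 1.* For each $i$, define two modified families of branches. In the first, replace $p_i$ and $e_i$ by zero. In the second, also replace the bracket of key $i$ by zero. Neither family depends on $v_i$. A point is at distance less than $1$ from at most one element of $V$. So the run on either family hits $i$ with probability at most $(Q+1)2^{-b}$.

Consider the earliest unearned first hit in the true run, and let it be a hit of $i$. No earlier query hits $i$ or $i+1$. Thus $p_i$ and $p_{i+1}$ vanish near all earlier query points. Near these points, every branch except possibly key $i$ agrees with its modified versions.

If $i\ge2$ and $i-1$ has not been hit, key $i$ also agrees there with its version in the first family. Otherwise key $i$ has never been returned, so lowering it changes no answer. In either case, the true run coincides with one of the two modified runs up to the query that hits $i$. A union bound proves the claim.

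*Claim 2.* With probability at most $1/20$, keys $1,\dots,m$ are discovered while fewer than $mq/4$ guards are discovered.

*Proof of Claim 2.* We may assume $q\ge1$. Fix the targets and offsets, and expose the signs only when needed.

To answer an evaluation, assign to each guard with an unexposed sign the larger of its two possible values. Assign true values to all other branches. Select the first branch with the largest assigned value. If it is a key or its sign is exposed, return it. Otherwise expose its sign. With conditional probability $1/2$ the assigned value is correct, and we return this guard and record a *success*. If it is incorrect, update the assigned values and select again.

Assigned values are upper bounds, so this procedure gives the correct answer. Extractions involve only exposed signs. The outcomes of the exposures are therefore independent fair coin flips, and each success discovers a new guard.

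While $s_{ij}$ is unexposed, one of the guards $(i,j,\pm)$ has an assigned bracket of at least $1$, so key $i$ cannot be selected. Discovering the first $m$ keys thus takes at least $mq$ exposures. Pad the sequence with independent coins if the run stops earlier. By Hoeffding's inequality, the first $mq$ flips contain fewer than $mq/4$ successes with probability at most $e^{-mq/8}\le e^{-3}<1/20$. This proves the claim.

If all first hits are earned and some $l\ge m$ is hit, then keys $1,\dots,m$ have been discovered. Claims 1 and 2 now give the lemma for the queries of Definition 2.3.

*Claim 3.* Almost surely, no undiscovered branch ties with another branch at an evaluated point.

*Proof of Claim 3.* Fix the targets and signs. Each query point is determined by the list of codes returned earlier and by their offsets. There are finitely many such lists. For a fixed list and a code $\theta$ outside it, an equation $f_\theta(x)=f_{\theta'}(x)$ with $\theta'\ne\theta$ determines $\omega_\theta$ from the other offsets. This event has probability zero, which proves the claim.

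By Claim 3, all of $\mathcal M(x)$ can almost surely be recovered by one evaluation followed by extraction of every discovered branch. This simulation discovers the same branches and uses at most $Q(|\Theta|+1)$ queries. The choice of $b$ allows that many in Claim 1. ∎

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Fix the parameters in either case below and any query budget $Q$. There is a dimension $n$ such that, for every randomized algorithm making at most $Q$ queries, some $f\in\mathcal F(k,L,G)$ on $\mathbb R^n$ satisfies the stated conclusion.*

*(a) Let $2\le k\le G^2/\epsilon^2$, $L\Delta\le G^2$ and $\epsilon^2\le cL\Delta$. Then $f(0)-\inf f\le\Delta$. The probability that the algorithm outputs an $\epsilon$-near-stationary point after discovering fewer than $ckL\Delta/\epsilon^2$ branches is at most $1/10$.*

*(b) Let $k\ge3$ and $\mu\le cL$. Then $f$ satisfies (2.1). The probability that the algorithm outputs a point with $f(x)-\inf f\le\frac12(f(0)-\inf f)$ after discovering fewer than $ckL/\mu$ branches is at most $1/10$.*

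*In both cases $f$ satisfies [1, Definition 2.1], and evaluations may return all of $\mathcal M(x)$.*

*Proof.* Put $a=c_0^2/(5000C_1^2)$ and choose $b$ as in Lemma 3.3. The number of branches does not depend on $b$. We rescale each branch to $(L\gamma^2/C_1)f_\theta(x/\gamma)$. The result has an $L$-Lipschitz gradient and is $L\gamma\sqrt{T+q}$-Lipschitz.

(a) Take

$$m=\lfloor aL\Delta/\epsilon^2\rfloor,\qquad q=\lfloor ak\rfloor,\qquad\gamma=\frac{C_1\epsilon}{c_0L}\ge\frac{4\epsilon}L.$$

For small $c$ we have $m\ge24$. The multiplicity is at most $2q+2\le k$. The rescaled gap is at most $250TL\gamma^2/C_1\le\Delta$. Since $T+q\le21aG^2/\epsilon^2$, the rescaled branches are $G$-Lipschitz.

An $\epsilon$-near-stationary point corresponds to an unscaled point within $1/4$ of a $c_0$-stationary point. By Lemma 3.2, it hits $T$. Lemma 3.3 applies, and $m(q+1)/4\ge a^2kL\Delta/(8\epsilon^2)$.

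(b) Take $m=\lfloor aL/\mu\rfloor$, $q=\lfloor(k-3)/2\rfloor$ and $\gamma=G/(L\sqrt{T+q})$. Before rescaling, add the constant branch $-39T+\omega_0$ and call the new maximum $\hat f$. Its multiplicity is at most $2q+3\le k$. The proofs of Lemmas 3.1(4) and 3.3 still apply, because the new branch involves no target or sign.

Since $f$ is bounded below, it has $c_0$-stationary points by Ekeland's principle. Lemma 3.2 then gives $\inf\hat f=-39T+\omega_0$. It also gives $\operatorname{dist}(0,\partial\hat f)>c_0$ wherever $\hat f>\inf\hat f$. The initial gap is at most $39T$, so (2.1) holds with modulus $c_0^2/(78T)$. Rescaling multiplies this modulus by $L/C_1$, making it at least $\mu$.

A point that halves the gap has $\hat f\le-19T$. A point that hits no $l\ge m$ has $\hat f\ge-211m-30\ge-11T$. Hence Lemma 3.3 applies again, and $m(q+1)/4\ge akL/(48\mu)$.

In both cases, averaging over the random instance gives a fixed instance with the stated probability bound. It can be chosen outside the null set in Lemma 3.1(4). ∎

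The dimension in this construction grows only logarithmically with $Q$. The function has $O(m(q+1))$ branches in all, so a successful method must discover a constant fraction of them.

## 4 A matching algorithm and its convergence rate

We now show that the bound of Theorem 3.1(a) is attained. Throughout this section $f$ has the form (1.1), is bounded below and satisfies condition 1 of Definition 2.1. Condition 2 can be weakened as follows.

**Assumption 4.1.** For every $x$, the affine hull of $\partial f(x)$ has dimension less than $k$.

This also covers some objectives with exponentially large multiplicity. For example, it holds for a sum of absolute values of smooth functions if fewer than $k$ of them vanish at any point.

Let $Z$ be the set of evaluated points, and let $g_z$ be the gradient of one active branch at $z\in Z$. For a center $y$, define

$$h_y(x)=f(x)+\tfrac L2\|x-y\|^2,$$

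$$\ell_y(x)=\max_{z\in Z}\Big\{f(z)+\langle g_z,x-z\rangle-\tfrac L2\|x-z\|^2+\tfrac L2\|x-y\|^2\Big\}.$$

The model $\ell_y$ is a maximum of affine functions. It satisfies $\ell_y\le h_y$, with equality on $Z$. For a radius $r$, put

$$d=4(k+1),\qquad\eta=\tfrac32Lr^2,\qquad\sigma=\frac r{8\sqrt d},\qquad\mathcal E(x,S)=x+\sigma S^{1/2}\mathbb B(0,1).$$

The next query is the center of an ellipsoid that solves

$$\Phi=\min_{x,\ 0\prec S\preceq I}\Big\{\frac{\|x-y\|^2}{\sigma^2}-\log\det S\ :\ \ell_y\le f(y)-\eta\text{ on }\mathcal E(x,S)\Big\}. \tag{4.1}$$

This is a convex program in $(x,S^{1/2})$. Its objective has compact sublevel sets, so the minimum is attained whenever the program is feasible.

**Algorithm 1.** Set $y=0$, $r=G/L$ and $Z=\{0\}$, and obtain $f(0)$ and $g_0$. Repeat:

1. If $\ell_y>f(y)-3\eta$ on $\mathbb B(y,r)$, *report* $(y,r)$ and halve $r$.
2. Otherwise solve (4.1), obtain $f(x)$ and $g_x$, and add $x$ to $Z$. If $h_y(x)\le f(y)-\eta$, set $y=x$ and call the step *serious*. If not, call it *null*.

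The first lemma shows that the model has few steep directions.

**Lemma 4.1.** *For any $y$, $r$ and $Z$, there is a subspace $U$ of codimension less than $d$ such that $\ell_y(y+v)\le f(y)+\eta$ for all $v\in U$ with $\|v\|\le4\sigma$.*

*Proof.* Let $W$ be a subspace of dimension greater than $k$. Let $v$ minimize $\phi(v)=f(y+v)-L\|v\|^2$ over $W\cap\mathbb B(0,r)$.

By Assumption 4.1, some unit vector $e\in W$ is orthogonal to $\nabla f_\theta(y+v)-2Lv$ for every $\theta\in\mathcal M(y+v)$. For small $s$, smoothness gives $\phi(v+se)\le\phi(v)-Ls^2/2$. Hence $\|v\|=r$. From $\phi(v)\le\phi(0)$ we obtain $h_y(y+v)\le f(y)+\eta$.

Thus the polyhedron $P=\{v:\ell_y(y+v)\le f(y)+\eta\}$ contains a vector of length $r$ in every such $W$. Its defining inequalities are strict at the origin. Proposition A.1 gives the conclusion, since $r/(2\sqrt d)=4\sigma$. ∎

**Lemma 4.2.** *Consider an execution of step 2. Suppose that $0\prec S\preceq I$, $0<\tau\le1$ and $\ell_y\le f(y)+\eta$ on $\mathcal E(x,\tau^2S)$. Then*

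$$\Phi\le64d\Big(\frac12+\frac{\|x-y\|}{4r}\Big)^2-\log\det S+d\log\frac{16}{\tau^2}. \tag{4.2}$$

*If $r$ has been halved $H$ times, then (4.1) is feasible, $0\le\Phi\le(19+2H)d$, and its optimal ellipsoid lies in $\mathbb B(y,r)$.*

*Proof.* Since the test in step 1 failed, some $z\in\mathbb B(y,r)$ has $\ell_y(z)\le f(y)-3\eta$. Let $\Pi$ be the orthogonal projection onto the subspace of Lemma 4.1. By convexity, $\ell_y\le f(y)-\eta$ on

$$\tfrac12z+\tfrac14\mathcal E(x,\tau^2S)+\tfrac14\big(y+4\sigma\Pi\,\mathbb B(0,1)\big).$$

This set contains $\mathcal E(\tfrac12z+\tfrac14x+\tfrac14y,\,B^2)$, where $B=\tfrac\tau4S^{1/2}+\Pi$. Since $B\succeq\Pi$, fewer than $d$ eigenvalues of $B$ are below $1$. Each ordered eigenvalue of $B$ is at least the corresponding eigenvalue of $\tfrac\tau4S^{1/2}$. Reducing the eigenvalues that exceed $1$ to $1$ gives a feasible pair. Its objective value satisfies (4.2), because $r^2/\sigma^2=64d$.

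Next take $x=y$, $S=I$ and $\tau=Lr/G=2^{-H}$. On this ellipsoid, $h_y\le f(y)+Lr\sigma+L\sigma^2/2\le f(y)+\eta$. So (4.2) gives feasibility and the upper bound on $\Phi$. The objective is nonnegative since $S\preceq I$.

Finally, apply (4.2) to the optimal pair with $\tau=1$. The ratio $D=\|x-y\|/r$ satisfies

$$D^2\le\Big(\frac12+\frac D4\Big)^2+\frac{\log16}{64}.$$

This forces $D<3/4$. Since $\sigma\le r/4$, the ellipsoid lies in $\mathbb B(y,r)$. ∎

**Lemma 4.3.** *At any time, Algorithm 1 has made $O(k(1+N+H))$ evaluations, where $N$ and $H$ are the numbers of serious steps and halvings so far.*

*Proof.* Compare two consecutive executions of step 2, and mark the quantities of the later one with primes.

Suppose first that the earlier step is null and no halving intervenes. Then $(x',S')$ is feasible for the earlier program. Also $\ell'_y(x)=h_y(x)>f(y)-\eta$, so $x\notin\mathcal E(x',S')$. Proposition A.2 gives $\Phi'\ge\Phi+1/6$.

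In all other cases, let $j\ge0$ be the number of intervening halvings. The later ellipsoid lies in $\mathbb B(y',r)$. In terms of the earlier $\sigma$, it equals $\mathcal E(x',4^{-j}S')$. We claim that $\ell_y\le f(y)$ on it.

This is immediate after a null step. After a serious step we have $\|y'-y\|\le r$, so each point $p$ of the later ellipsoid satisfies

$$\ell_y(p)\le\ell'_{y'}(p)+\tfrac L2\|y'-y\|^2+L\langle p-y',y'-y\rangle\le h_y(y')+Lr^2\le f(y).$$

Since $\|x'-y\|\le2r$, inequality (4.2) with $\tau=2^{-j}$ gives $\Phi'\ge\Phi-(67+2j)d$.

There are at most $N+H$ transitions of this second kind. Together they lower $\Phi$ by at most $(67N+69H)d$. Since $0\le\Phi\le(19+2H)d$, there are at most $6(19+67N+71H)d$ transitions of the first kind. ∎

**Theorem 4.1.** *Under the assumptions of this section, let $\Delta_0=f(0)-\inf f$.*

*(a) For $0<\epsilon\le G$, Algorithm 1 reports an $\epsilon$-near-stationary point within*

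$$O\Big(\frac{kL\Delta_0}{\epsilon^2}+k\log\frac{2G}\epsilon\Big)$$

*evaluations, using one gradient per evaluation.*

*(b) If (2.1) holds and $0<\delta\le\Delta_0$, it reports a point with $f(y)-\inf f\le\delta$ within*

$$O\Big(\frac{kL}\mu\log\frac{2\Delta_0}\delta+k\log\frac{G^2}{\mu\Delta_0}\Big)$$

*evaluations. The constants in both bounds are absolute.*

*Proof.* At a report, $\ell_y\le h_y$ implies $f>f(y)-5Lr^2$ on $\mathbb B(y,r)$. A minimizer $\tilde y$ of $f+5Lr\|\cdot-y\|$ over this ball must therefore be interior. It satisfies

$$\|\tilde y-y\|<r,\qquad\operatorname{dist}(0,\partial f(\tilde y))\le5Lr,\qquad f(y)-5Lr^2<f(\tilde y)\le f(y). \tag{4.3}$$

(a) By (4.3), the first report with $5Lr\le\epsilon$ gives an $\epsilon$-near-stationary point. Until that report, $r>\epsilon/(10L)$. Each serious step lowers $f(y)$ by at least $\eta$. Hence $N\le67L\Delta_0/\epsilon^2$ and $H\le\log_2(10G/\epsilon)$. Lemma 4.3 shows that the report occurs within the stated bound.

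(b) At the origin, (2.1) gives $\Delta_0\le G^2/(2\mu)$. At $\tilde y$, it shows together with (4.3) that every report satisfies

$$f(y)-\inf f\le18L^2r^2/\mu. \tag{4.4}$$

The radii with $L^2r^2\ge\mu\Delta_0$ include the initial one. There are $O(\log(G^2/(\mu\Delta_0)))$ of them, and together they admit at most $L/\mu$ serious steps.

Each smaller radius $r$ follows a report at radius $2r$. By (4.4), it admits at most $48L/\mu$ serious steps. After $O(\log(2\Delta_0/\delta))$ such radii, the right side of (4.4) is at most $\delta$. Lemma 4.3 completes the proof. ∎

Theorems 3.1(a) and 4.1(a) combine as follows.

**Corollary 4.1.** *Let $k\ge2$ and $L\Delta\le G^2$. Let $\epsilon$ be so small that $k\le G^2/\epsilon^2$ and $\log(2G/\epsilon)\le cL\Delta/\epsilon^2$. Consider algorithms with a dimension-free query budget that find, with probability at least $2/3$, an $\epsilon$-near-stationary point of every $f\in\mathcal F(k,L,G)$ with $f(0)-\inf f\le\Delta$. The optimal worst-case number of discovered branches is of order $kL\Delta/\epsilon^2$, up to absolute constants. The same holds for the number of queries.*

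## 5 Conclusion

For maxima of smooth functions, the multiplicity governs the worst-case cost of a whole run, and the total number of branches plays no role. In the range of Corollary 4.1, randomization, branch codes and extraction improve the dimension-free count by at most a constant factor. This does not rule out the savings in running time observed in [1], since Algorithm 1 solves a costly subproblem for each query.

Some questions remain. We have not shown that the additive logarithmic terms in Theorem 4.1 are necessary. Theorem 3.1(b) concerns the first halving of the gap and does not restrict the asymptotic rate at a fixed minimizer. Our hard functions are also nonconvex, so the optimal number of discovered branches for convex objectives is open.

## Appendix A Auxiliary results

The first proposition uses the classical device of selecting vectors of maximal volume.

**Proposition A.1.** *Let $P=\{v:\langle a,v\rangle\le1\text{ for all }a\in\mathcal A\}$, where $\mathcal A\subset\mathbb R^n$ is finite, and put $d=4(k+1)$. Suppose every subspace of dimension greater than $k$ contains a vector of $P$ of length $r$. Then $P\supseteq U\cap\mathbb B(0,r/(2\sqrt d))$ for some subspace $U$ of codimension less than $d$.*

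*Proof.* If $\mathcal A$ spans fewer than $d$ dimensions, take $U=\mathcal A^\perp$. Otherwise choose $a_1,\dots,a_d\in\mathcal A$ spanning a parallelotope of maximal volume. Let $\beta_i$ be the distance from $a_i$ to the span of the others, and number the vectors so that $\beta=\beta_d$ is smallest.

Put $U=\{a_1,\dots,a_{d-1}\}^\perp$. By maximality, the projection of every $a\in\mathcal A$ onto $U$ has length at most $\beta$. Hence $P\supseteq U\cap\mathbb B(0,1/\beta)$. It remains to bound $\beta$.

The inverse Gram matrix of $a_1,\dots,a_d$ has trace $\sum_i\beta_i^{-2}\le d/\beta^2$. So at least $3d/4$ eigenvalues of $\sum_ia_ia_i^\top$ are at least $\beta^2/4$. In the span of the corresponding eigenvectors, impose the $d/2$ equations $\langle a_{2j-1}+a_{2j},v\rangle=0$.

The resulting subspace has dimension at least $d/4=k+1$, so it contains some $v\in P$ of length $r$. The equations give $|\langle a_i,v\rangle|\le1$ for every $i$. Therefore

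$$\frac{\beta^2r^2}4\le\sum_{i=1}^d\langle a_i,v\rangle^2\le d,$$

which is the required bound. ∎

The second proposition is a version of the volume reduction estimate of [14] that allows a cap on the axes and a penalty on the center.

**Proposition A.2.** *Let $P$ be a polyhedron. Suppose $(x,S)$ minimizes $J(x,S)=\|x-y\|^2/\sigma^2-\log\det S$ subject to $0\prec S\preceq I$ and $\mathcal E(x,S)\subseteq P$. If $(x',S')$ is feasible and $x\notin\mathcal E(x',S')$, then $J(x',S')\ge J(x,S)+1/6$.*

*Proof.* Write $S=CC^\top$ and $S'=CD^2C^\top$, where $D$ is diagonal with entries $D_i>0$. Put

$$v=\frac{x'-x}\sigma,\qquad\bar x=\frac{x+x'}2,\qquad M=\frac{S+6CDC^\top+S'}8,\qquad\bar S=M+\frac{vv^\top}8.$$

Cauchy–Schwarz gives $a^\top CDC^\top a\le\sqrt{a^\top Sa}\sqrt{a^\top S'a}$ for all $a$. In particular, $M\preceq I$.

Take a defining inequality of $P$ with normal $a$, and let $\sigma s$ and $\sigma s'$ be its slacks at $x$ and $x'$. Then $s\ge\sqrt{a^\top Sa}$, $s'\ge\sqrt{a^\top S'a}$ and $s-s'=\langle a,v\rangle$. Thus

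$$a^\top\bar Sa\le\frac{s^2+6ss'+s'^2+(s-s')^2}8=\Big(\frac{s+s'}2\Big)^2,$$

so $\mathcal E(\bar x,\bar S)\subseteq P$.

Let $w=C^{-1}v$ and $\nu_i=(D_i^{-1}+6+D_i)/8\ge1$. The hypothesis $x\notin\mathcal E(x',S')$ says that $\sum_iw_i^2/D_i^2>1$. Choose $j$ to minimize $D_j/\nu_j$. The matrix determinant lemma gives

$$\frac{\det\bar S}{\sqrt{\det S\det S'}}=\Big(\prod_i\nu_i\Big)\Big(1+\frac18\sum_i\frac{w_i^2}{D_i\nu_i}\Big)\ge\nu_j+\frac{D_j}8\ge\frac{6+2\sqrt2}8>1.1.$$

Since $\bar S\preceq I+vv^\top/8$, at most one eigenvalue of $\bar S$ exceeds $1$. Reducing it to $1$ gives a feasible pair and raises $-\log\det\bar S$ by at most $\|v\|^2/8$. The quadratic term at $\bar x$ is smaller than the average of its values at $x$ and $x'$ by $\|v\|^2/4$. Optimality of $(x,S)$ therefore gives

$$J(x,S)\le\tfrac12\big(J(x,S)+J(x',S')\big)-\log1.1.$$

The claim follows because $2\log1.1>1/6$. ∎
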